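# Fuzzy Arrovian theorems when preferences are not complete: the strong Pareto condition for continuous t-norms and t-conorms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the aggregation of $T$-transitive, $S$-connected fuzzy preferences on at least three alternatives, under independence of irrelevant alternatives and the strong Pareto condition. Here $T$ is a continuous t-norm and $S$ is a continuous t-conorm with 1-divisors. For finite societies, we determine the pairs $(T,S)$ that admit non-dictatorial aggregation under every admissible definition of strict preference, and those that admit anonymous aggregation under every such definition. For each remaining pair we construct an admissible strict preference that forces a strong dictator. With the usual connectedness and the Yager t-norms, the frontier lies exactly at the Łukasiewicz t-norm. Beyond it, this strict preference forces a dictator even in countably infinite societies.

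## 1 Introduction

Arrow's theorem [1] says that a finite society can aggregate rankings independently and unanimously only by obeying one of its members. Fuzzy preferences were brought into Social Choice partly as a way around this conclusion. In a widely used family of models, a t-norm $T$ defines transitivity and a t-conorm $S$ defines connectedness (see [8]).

Several of these models do avoid dictators. Dutta [5] found non-dictatorial functions for min-transitive preferences. In the Łukasiewicz model one can simply average the individual degrees (see [8, 12]). Duddy, Perote-Peña and Piggins [4], with their own notions of connectedness, unanimity and dictator, proved that non-dictatorial aggregation is possible exactly when $T$ has zero divisors.

A third ingredient is the way in which a strict preference is derived from the weak one. Its relevance is visible in the opposite conclusions of Dutta [5] and Banerjee [2] (see also [3]), although Banerjee's strict preference can be positive in both directions. Raventós-Pujol [11] leaves the strict preference unspecified, subject to three natural conditions. He treats the t-conorms without 1-divisors, for which preferences are complete. He proposes to classify all pairs $(T,S)$ and leaves the non-complete case open.

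In this article we determine how far such a classification can go in the open case, for continuous $T$ and $S$ and the strong Pareto condition. An explicit function of the additive generators divides the models into three types. In a finite society they behave as follows (Theorem 4.15).

- **Type I.** A single anonymous function satisfies the axioms for all admissible strict preferences.
- **Type II.** A single non-dictatorial function does so, but no anonymous one does.
- **Type III.** Some admissible strict preference forces a strong dictator, while Dutta's does not. So $T$ and $S$ alone do not decide between possibility and impossibility.

Two features of the result deserve mention.

First, the escape through the Łukasiewicz model is fragile. Take the usual connectedness $R(x,y)+R(y,x)\ge1$ and the Yager t-norm $T_\lambda$, which is the Łukasiewicz t-norm when $\lambda=1$. The model has type I if $\lambda\le1$ and type III if $\lambda>1$. In the second case, for every $\theta<1$ close enough to $1$, a dictator is forced by the strict preference
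$$P_R(x,y)=\begin{cases}\max\{T_\lambda(R(x,y),\theta),\,1-R(y,x)\}&\text{if }R(x,y)>R(y,x),\\0&\text{otherwise.}\end{cases}$$
At $\theta=1$ this is Dutta's strict preference. All these t-norms have zero divisors, so the obstruction differs from that of [4].

Second, infinite societies need not help. In the crisp model they admit non-dictatorial functions [6, 9]. If $T$ is nilpotent, our impossibility for type III also holds in countably infinite societies.

Section 2 fixes the model. Section 3 represents preferences by distances and defines the three types. Section 4 proves the impossibility theorem, constructs the aggregation functions and derives the classification. Sections 5 and 6 contain conclusions and open questions.

## 2 Preliminaries

Let $X$ be a set of at least three alternatives, and $N$ a possibly infinite society of at least two individuals. Throughout, $T$ is a continuous t-norm and $S$ is a continuous t-conorm with 1-divisors, that is, $S(u,v)=1$ for some $u,v<1$. We call $(T,S)$ a *model*.

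**Definition 2.1.** A *preference* is a map $R:X\times X\to[0,1]$ such that, for all $x,y,z\in X$,
$$R(x,x)=1,\qquad R(x,z)\ge T(R(x,y),R(y,z)),\qquad S(R(x,y),R(y,x))=1 .$$
The set of preferences is $\mathcal{FP}$. The *pair of $R$ at $(x,y)$* is $(R(x,y),R(y,x))$. A pair $(u,v)$ is *connected* if $S(u,v)=1$. It *dominates* $(u',v')$ if $u\ge u'$ and $v\le v'$. We write $\Delta=\{(u,v)\in[0,1]^2:u>v\}$.

A preference on $Z\subseteq X$ extends to $X$: put $R(x,y)=1$ if $y\notin Z$, and $R(x,y)=0$ if $x\notin Z$ and $y\in Z$ [11, Lemma 3.6 and Remark 3.7]. We may therefore define profiles on two or three alternatives only.

**Definition 2.2.** A *strict preference rule* is a map $\pi:[0,1]^2\to[0,1]$ such that:

1. $\pi(1,0)=1$;
2. $\pi$ is positive exactly on $\Delta$;
3. $\pi$ is non-decreasing with respect to domination.

It defines $P_R(x,y)=\pi(R(x,y),R(y,x))$.

These are the three conditions of [11], and they are what we mean by an *admissible* strict preference. Two examples are $\max\{u-v,0\}$ and Dutta's rule $\pi_D$, which equals $u$ on $\Delta$.

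**Definition 2.3.** Let $f:\mathcal{FP}^N\to\mathcal{FP}$ be an aggregation function.

- $f$ satisfies *independence of irrelevant alternatives* (IIA) if, for all $x,y$, the social pair at $(x,y)$ depends only on the individual pairs at $(x,y)$.
- $f$ is *strongly Paretian* for $\pi$ if $P_{f(\mathbf R)}(x,y)\ge\inf_{i\in N}P_{R_i}(x,y)$ for all $\mathbf R,x,y$.
- $f$ is *$\pi$-Arrovian* if it has these two properties. It is *uniformly Arrovian* if it is $\pi$-Arrovian for every $\pi$.
- $k\in N$ is a *dictator* if $P_{R_k}(x,y)>0$ always implies $P_{f(\mathbf R)}(x,y)>0$, and a *strong dictator* if always $P_{f(\mathbf R)}\ge P_{R_k}$.
- $k$ is a *crisp dictator* if the social pair is $(1,0)$ whenever the pair of $R_k$ is $(1,0)$.
- $f$ is *anonymous* if it is invariant under permutations of $N$.

Being a dictator does not depend on $\pi$. An anonymous function has no dictator of any of the three kinds. The next lemma expresses the uniform Pareto condition without mentioning $\pi$.

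**Lemma 2.4.** *A function is strongly Paretian for every $\pi$ if and only if, whenever all the individual pairs at $(x,y)$ lie in $\Delta$, the social pair dominates at least one of them.*

*Proof.* Sufficiency follows from Definition 2.2. For necessity, let $\pi$ be $1$ on the pairs that dominate some individual pair, $1/2$ on the rest of $\Delta$, and $0$ elsewhere. ∎

The arithmetic mean fails this condition. It sends $(1,0.9)$ and $(0.7,0.3)$ to $(0.85,0.6)$, which dominates neither.

Every continuous t-norm or t-conorm is an ordinal sum of operations with continuous additive generators [10, Chapter 5]. We use the following two consequences.

**(T)** If $T$ has zero divisors, it has a least positive idempotent $e\le1$. There is a decreasing homeomorphism $g:[0,e]\to[0,1]$ which, extended by $0$ on $[e,1]$, satisfies
$$g(T(u,v))=\min\{1,g(u)+g(v)\}.$$

**(S)** There are $c<1$ and an increasing homeomorphism $h:[c,1]\to[0,1]$ which, extended by $0$ on $[0,c]$, satisfies
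$$S(u,v)=1\iff h(u)+h(v)\ge1.$$

The operations $T$ and $S$ are *nilpotent* when $e=1$ and $c=0$, respectively. The inverses $g^{-1}$ and $h^{-1}$ take values in $[0,e]$ and $[c,1]$. The map $n(u)=h^{-1}(1-h(u))$ is a decreasing involution of $[c,1]$, with fixed point $m\in(0,1)$. Every connected pair has a coordinate that is at least $m$.

## 3 Non-complete fuzzy preferences

In this section we translate transitivity into a triangle inequality, a standard use of additive generators (see [13]). Connectedness then becomes a region of the plane, and the shape of this region determines the type of the model.

**Definition 3.1.** A model is *metric* if $T$ has zero divisors and $e>m$. Otherwise it is *layered*. In a metric model we put
$$a=g(m),\qquad b=g(n(e)),\qquad \nu=g\circ n\circ g^{-1}:[0,b]\to[0,b],$$
$$K=\{(p,q)\in[0,1]^2: pq=0\}\ \cup\ \{(p,q)\in[0,b]^2: q\le\nu(p)\}.$$

Here $0<a<b\le1$, and $\nu$ is a continuous decreasing involution with $\nu(0)=b$ and $\nu(a)=a$. The set $K$ is symmetric, is closed under decreasing coordinates, and contains $[0,a]^2$. For $(p,q)\in K$ and $0\le t<b$ we have
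$$q\ge\nu(t)\Rightarrow p\le t,\qquad p\le q\Rightarrow p\le a,\qquad p<q\Rightarrow p<a. \tag{3.1}$$

A *$K$-metric* is a map $d:X\times X\to[0,1]$ such that $d(x,x)=0$, $d(x,z)\le d(x,y)+d(y,z)$ and $(d(x,y),d(y,x))\in K$ for all $x,y,z$. It need not be symmetric. Put $\rho(0)=1$ and $\rho(p)=g^{-1}(p)$ for $p>0$. Then $\rho$ is strictly decreasing, $g(\rho(p))=p$ and $\rho(g(u))\ge u$.

**Lemma 3.2.** *In a metric model, $g\circ R$ is a $K$-metric for every preference $R$, and $\rho\circ d$ is a preference for every $K$-metric $d$.*

*Proof.* The triangle inequality for $g\circ R$ follows from (T). Let $(u,v)$ be connected, with $g(u),g(v)>0$. Then $u,v<e$, so (S) gives $u,v>c$, $u\ge n(v)>n(e)$ and $v\ge n(u)$. Hence $g(u)<b$ and $g(v)\le\nu(g(u))$.

Conversely, let $(p,q)\in K$. Either one of $\rho(p),\rho(q)$ is $1$, or $\rho(q)\ge n(\rho(p))$. So $\rho\circ d$ is connected. Transitivity is immediate if $d(x,y)=0$ or $d(y,z)=0$. Otherwise
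$$T(\rho(d(x,y)),\rho(d(y,z)))=g^{-1}(\min\{1,d(x,y)+d(y,z)\})\le\rho(d(x,z)).\qquad∎$$

**Definition 3.3.** In a metric model, let $\sigma(p)=p+\nu(p)$ for $p\in[0,a]$. Thus $\sigma(0)=b$ and $\sigma(a)=2a$. A model has

- *type I* if it is metric, $\sigma$ is non-decreasing and $2a\ge1$;
- *type II* if it is layered, or if it is metric with $\sigma$ constant and $2a<1$;
- *type III* otherwise.

So a model of type III is metric, and one of the following holds:

- **(IIIa)** $\sigma$ fails to be non-decreasing;
- **(IIIb)** $\sigma$ is non-decreasing and $b<2a<1$.

**Example 3.4.** The minimum and the product give layered models, for every $S$.

Now let $S(u,v)=\min\{1,u+v\}$, and let $T_\lambda$ be the Yager t-norm, with generator $g(u)=(1-u)^\lambda$ and $\lambda>0$. Then $b=1$, $2a=2^{1-\lambda}$, and
$$\sigma(g(u))=(1-u)^\lambda+u^\lambda\qquad(1/2\le u\le1).$$
The model has type I if $\lambda\le1$ and type III if $\lambda>1$.

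**Example 3.5.** Relaxing connectedness can also produce type III. Let $T$ be the Łukasiewicz t-norm. Let $n$ be piecewise linear through $(0,1)$, $(0.1,0.6)$, $(0.45,0.45)$, $(0.6,0.1)$ and $(1,0)$, and let $S$ be the nilpotent t-conorm with generator $h(u)=(1+u-n(u))/2$. Every pair with $u+v\ge1$ is connected. However, $\sigma(0.4)=1.3$ and $\sigma(0.55)=1.1$.

Finally, we record how to build $K$-metrics on three alternatives. The points $(p,q),(p',q'),(p'',q'')$ of $K$ form a *triangle* if they are the pairs of a $K$-metric at $(x,y)$, $(y,z)$ and $(x,z)$. This means that
$$p''\le p+p',\quad q''\le q+q',\quad p\le p''+q',\quad q\le q''+p',\quad p'\le p''+q,\quad q'\le q''+p. \tag{3.2}$$
We write $\alpha\to\beta$ if $(\alpha,\alpha,\beta)$ is a triangle. For points of $K$,
$$(p,q)\to(p'',q'')\iff p-q\le p''\le2p\ \text{ and }\ q-p\le q''\le 2q. \tag{3.3}$$
We also put $\delta((p,q),(p'',q''))=\max\{0,\ p''-p,\ q-q''\}$.

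**Lemma 3.6.**

1. *For $\alpha,\beta\in K$, the point $\xi=(\delta(\alpha,\beta),\delta(\beta,\alpha))$ lies in $K$, and $(\alpha,\xi,\beta)$ is a triangle.*
2. *If $(p,q)\in K$ and $p>0$, there is a finite chain $(p,q)\to\cdots\to(1,0)$ in $K$.*

*Proof.* (1) Let $\alpha=(p,q)$ and $\beta=(p'',q'')$. The inequalities (3.2) follow directly from the definition of $\delta$. If both coordinates of $\xi$ are positive, then either $\xi=(p''-p,q''-q)\le(p'',q'')$ or $\xi=(q-q'',p-p'')\le(q,p)$. So $\xi\in K$.

(2) Repeat $(p,q)\to(p,\max\{q-p,0\})$ until the second coordinate vanishes. Then repeat $(p,0)\to(\min\{2p,1\},0)$. ∎

## 4 Aggregating non-complete preferences

### 4.1 Impossibility

As in Kirman and Sondermann [9], our goal is an ultrafilter of coalitions. To reach it, we first show that a suitable strict preference rule forces the aggregation function to be neutral and Lipschitz. We then show that two complementary coalitions, if both had influence, could push the social pair out of $K$.

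Fix a metric model and $0<\varepsilon<a/4$. Consider the sets
$$V_0=\{(u,v)\in\Delta: v=0\},\qquad V_1=\{(u,v)\in\Delta: u=1\text{ or }g(v)\ge\nu(\varepsilon)\},$$
$$U_t=\{(u,v)\in\Delta: g(u)\le t-\varepsilon\text{ or }g(v)\ge\nu(t)\}\qquad(\varepsilon\le t<a).$$

**Definition 4.1.** A strict preference rule $\pi$ is *$\varepsilon$-adapted* if each of these sets has the form $\{\pi\ge\ell\}$ for some $\ell>0$.

**Lemma 4.2.** *An $\varepsilon$-adapted rule exists. If $T$ and $S$ are nilpotent and $\theta=g^{-1}(\varepsilon)$, one such rule is*
$$\pi_\theta(u,v)=\max\{T(u,\theta),n(v)\}\ \text{ on }\Delta,\qquad \pi_\theta=0\ \text{ elsewhere}.$$

*Proof.* Each of the sets contains every pair that dominates one of its members. Moreover, $V_0\subseteq V_1\subseteq U_t\subseteq U_{t'}$ for $t\le t'$. Let $\tau(u,v)$ be the least $t$ with $(u,v)\in U_t$, or $a$ if there is none. Take $\pi=1$ on $V_0$, $\pi=3/4$ on $V_1\smallsetminus V_0$, $\pi=(1-\tau)/2$ on $\Delta\smallsetminus V_1$, and $\pi=0$ elsewhere.

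In the nilpotent case, $\{\pi_\theta\ge1\}=V_0$, $\{\pi_\theta\ge g^{-1}(t)\}=U_t$ and $V_1=U_\varepsilon$. ∎

On the connected pairs of $\Delta$ we have $T(u,\theta)\le\pi_\theta(u,v)\le u$. So, on connected pairs, $\pi_\theta$ converges uniformly to Dutta's rule as $\theta\to1$.

Until Theorem 4.7, let $\pi$ be $\varepsilon$-adapted and let $f$ be $\pi$-Arrovian. The strong Pareto condition gives:

$(*)$ *If $W$ is one of $V_0,V_1,U_t$ and all the individual pairs lie in $W$, then so does the social pair.*

For $A=((p_i,q_i))_{i\in N}\in K^N$, write $A^*=((q_i,p_i))_{i\in N}$, and let $\|A\|$ be the supremum norm. We identify a point of $K$ with the corresponding constant family. For $x\ne y$ define
$$G_{xy}(A)=g(f(\mathbf R)(x,y)),$$
where $\mathbf R$ is any profile with pairs $(\rho(p_i),\rho(q_i))$ at $(x,y)$. By IIA and Lemma 3.2, this is well defined and $(G_{xy}(A),G_{yx}(A^*))\in K$. Moreover, for distinct $x,y,z$,
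$$G_{xz}(A'')\le G_{xy}(A)+G_{yz}(A')\quad\text{if every }(A_i,A_i',A_i'')\text{ is a triangle}. \tag{4.1}$$

Applying $(*)$ to $V_0$ gives $G_{xy}(1,0)=1$. Applying it to $U_t$, and using (3.1), gives:

$(**)$ *Let $\varepsilon\le t<a$. Suppose that each $A_i$ either equals $(t,\nu(t))$ or satisfies $p_i<q_i$ and $p_i\le t-\varepsilon$. Then $G_{xy}(A)\le t-\varepsilon$ or $G_{yx}(A^*)\ge\nu(t)$. In both cases $G_{xy}(A)\le t$.*

We have assumed neither neutrality nor continuity. The next proposition derives both for the maps $G_{xy}$. Write $\delta(A,A')=\sup_i\delta(A_i,A_i')$.

**Proposition 4.3.** *The map $G=G_{xy}$ does not depend on $(x,y)$. For all $A,A'\in K^N$,*
$$G(A)\le\sup_ip_i,\qquad G(A')\le G(A)+\delta(A,A'). \tag{4.2}$$

*Proof.* Let $0<s\le\varepsilon$ and $t=s+\varepsilon$. By $(**)$, $G_{xy}(s,2s)\le2\varepsilon$ for all $x\neq y$. Since $(s,2s)\to(2s,s)$, inequality (4.1) gives
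$$G_{yx}(2s,s)\le4\varepsilon<a<\nu(t).$$
So the first alternative of $(**)$ holds, and $G_{xy}(s,2s)\le s$ for all $x\ne y$.

Next, $(s,2s)\to(2s,2s)\to\alpha$ for every $\alpha\in[0,4s]^2$. Hence $G_{xy}(A)\le4s$ whenever $\|A\|\le4s$. As $s\in(0,\varepsilon]$ is arbitrary,
$$G_{xy}(A)\le\|A\|\quad\text{whenever }\|A\|\le\varepsilon. \tag{4.3}$$

In particular, $G_{xy}(o)=0$ for $o=(0,0)$. The triangles $(\alpha,o,\alpha)$ and $(o,\alpha,\alpha)$ give $G_{xz}\le G_{xy}$ and $G_{xz}\le G_{yz}$ for all distinct $x,y,z$. By symmetry these are equalities. Since $|X|\ge3$, any ordered pair can be turned into any other by changing one alternative at a time. So all the maps $G_{xy}$ coincide.

Lemma 3.6(1) and (4.1) now give
$$G(A')\le G(A)+G(B),\qquad\text{where } B_i=(\delta(A_i,A_i'),\delta(A_i',A_i)). \tag{4.4}$$
With (4.3), this shows that $|G(A)-G(A')|\le\|A-A'\|$ whenever $\|A-A'\|\le\varepsilon$.

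Suppose that $p_i=0$ for all $i$. If also $0<q_i\le\varepsilon$ for all $i$, then $G(A^*)\le\varepsilon<\nu(\varepsilon)$, so $(**)$ with $t=\varepsilon$ gives $G(A)=0$. By continuity, the same holds if $0\le q_i\le\varepsilon$. Repeated use of $(0,q/2)\to(0,q)$ extends it to arbitrary $q_i$.

For a general $A$, the segment from $((0,q_i))_i$ to $A$ lies in $K^N$ and has length $\sup_i p_i$. Dividing it into short pieces proves the first inequality of (4.2). Applying that inequality to $B$ in (4.4) proves the second. ∎

For $C\subseteq N$, let $[\alpha,\beta]_C$ be the family equal to $\alpha$ on $C$ and to $\beta$ on $C^c$. Put $\omega=(\varepsilon,\nu(\varepsilon))$. We call $C$ *null* if $G([\omega,o]_C)=0$, and *active* otherwise. This single profile detects whether $C$ has any influence on $G$.

**Lemma 4.4.** *A coalition $C$ is null if and only if $G(A)=G(A')$ whenever $A$ and $A'$ agree outside $C$.*

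*Proof.* Sufficiency follows from $G(o)=0$. Suppose that $C$ is null. Since $o\to o$, Lemma 3.6(2) and (4.1) give $G([(1,0),o]_C)=0$. If $B$ equals $o$ outside $C$, then $\delta([(1,0),o]_C,B)=0$, so $G(B)=0$ by (4.2). Now apply (4.4) in both directions. ∎

In contrast, an active coalition can impose points of the boundary of $K$.

**Proposition 4.5.** *Let $C$ be active, $\varepsilon\le t\le a$ and $0\le s\le t-\varepsilon$. Then $A=[(t,\nu(t)),(s,s)]_C$ satisfies $G(A)=t$ and $G(A^*)\ge\nu(t)$.*

*Proof.* By continuity we may assume $t<a$. Apply $(**)$ to $[(t,\nu(t)),(s,s+\eta)]_C$ and let $\eta\downarrow0$. We obtain
$$G(A)\le t-\varepsilon\quad\text{or}\quad G(A^*)\ge\nu(t).$$
Since $\delta(A,A^*)=\nu(t)-t$, the second alternative and (4.2) imply $G(A)=t$.

Thus $t-G(A)$ is a continuous function of $(t,s)$, on a convex set, with values in $\{0\}\cup[\varepsilon,\infty)$. At $(\varepsilon,0)$ it is less than $\varepsilon$, because $C$ is active. So it vanishes identically, and the second alternative always holds. ∎

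The next proposition is where the shape of $K$ enters.

**Proposition 4.6.** *In a model of type III there is $\varepsilon_0\in(0,a/4]$, depending only on $(T,S)$, with the following property. If $\varepsilon<\varepsilon_0$, then a coalition and its complement are never both active.*

*Proof.* In each case we specify $\varepsilon_0$ and suppose that $C$ and $C^c$ are both active.

*Case (IIIa).* We first find $0<r<s<t\le a$ such that
$$\sigma(t)<\sigma(s),\qquad \sigma(s)+(t-s)<\sigma(r).$$
Choose $0<r<r'\le a$ with $\sigma(r)>\sigma(r')$, and let $\mu$ be the mean of these two values. Let $r''$ be the last point of $[r,r']$ at which $\sigma=\mu$. Then $\sigma\le\mu$ on $[r'',r']$. Divide this interval into pieces shorter than $\sigma(r)-\mu$. Some piece $[s,t]$ has $\sigma(t)<\sigma(s)$, and it satisfies both inequalities. Put
$$\varepsilon_0=\min\{a/4,\ r,\ \sigma(s)-\sigma(t),\ \sigma(r)-\sigma(s)-(t-s)\}.$$

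Consider the families
$$A=[(s,\nu(s)),(t,t)]_C,$$
$$E=[(\nu(s),s),(s-\varepsilon,s-\varepsilon)]_C,\qquad E'=[(r-\varepsilon,r-\varepsilon),(\nu(r),r)]_C .$$
Proposition 4.5, applied to $C$ and to $C^c$, gives $G(E)\ge\nu(s)$ and $G(E')\ge\nu(r)$. Since $\delta(A^*,E)=t-s+\varepsilon$, inequality (4.2) yields
$$G(A^*)\ge\sigma(s)-t-\varepsilon>\nu(t).$$
On the other hand, $t\le a\le\nu(s)$ and the choice of $\varepsilon_0$ give
$$\delta(A,E')=\max\{\nu(s)-r+\varepsilon,\ \nu(r)-t,\ t-r\}=\nu(r)-t .$$
Hence $G(A)\ge t$. So $(G(A),G(A^*))\notin K$, a contradiction.

*Case (IIIb).* Put $\varepsilon_0=\min\{a/4,\,2a-b\}$. Since $\sigma\le2a<1$, the only points of $K$ with $p+q\ge1$ are $(1,0)$ and $(0,1)$.

Let $A=[(0,1),(1,0)]_C$. Each $(A_i,A_i^*,(1,0))$ is a triangle, so $G(A)+G(A^*)\ge1$. Exchanging $C$ and $C^c$ if necessary, we may assume that $G(A)=1$.

Let $E=[(a,a),(b,0)]_C$. Since $\delta(E,A)=1-b$, we have $G(E)\ge b=\nu(0)$. So $G(E^*)=0$ by (3.1). For $E'=[(a,a),(a-\varepsilon,a-\varepsilon)]_C$ it follows that
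$$G(E')\le\delta(E^*,E')=\max\{a-\varepsilon,\ b-a+\varepsilon\}<a .$$
This contradicts Proposition 4.5 with $t=a$. ∎

We now return from distances to preferences. This step needs an argument, because $g$ does not distinguish between degrees in $[e,1]$.

**Theorem 4.7.** *Let $(T,S)$ have type III, let $0<\varepsilon<\varepsilon_0$, and let $\pi$ be $\varepsilon$-adapted. For every society $N$ and every $\pi$-Arrovian $f$, there is an ultrafilter $\mathfrak U$ on $N$ such that*
$$P_{f(\mathbf R)}(x,y)\ge\inf_{i\in U}P_{R_i}(x,y)$$
*for all $U\in\mathfrak U$, all profiles $\mathbf R$ and all $x,y\in X$.*

*Proof.* Let $\mathfrak U=\{U\subseteq N:U^c\text{ is null}\}$. By Lemma 4.4, null coalitions are closed under subsets and finite unions. The coalition $N$ is not null, because $G$ is not constant. So $\mathfrak U$ is a filter, and by Proposition 4.6 it is an ultrafilter.

Fix $U\in\mathfrak U$ and numbers $w_i\in[\rho(\varepsilon),1)$ for $i\in U$. Call $(p,q)\in K$ *overruled* if, for all $x\ne y$, we have $f(\mathbf R)(x,y)=1$ whenever the pairs at $(x,y)$ are $(1,w_i)$ on $U$ and $(\rho(p),\rho(q))$ on $U^c$.

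We first show that $\omega$ is overruled. In such a profile all the individual pairs lie in $V_1$. By $(*)$, it suffices to prove that $g(f(\mathbf R)(y,x))<\nu(\varepsilon)$. By IIA we may choose the position of a third alternative $z$ as follows.

- For $i\in U$, put $R_i(z,x)=R_i(z,y)=1$ and $R_i(x,z)=R_i(y,z)=\rho(\varepsilon)$. Since $w_i\ge\rho(\varepsilon)$, this relation is min-transitive, and hence $T$-transitive.
- For $i\notin U$, make $z$ a copy of $x$. That is, the pair at $(z,x)$ is $(1,1)$ and the pair at $(z,y)$ equals the pair at $(x,y)$.

Since $U^c$ is null, transitivity and (4.2) give
$$g(f(\mathbf R)(y,x))\le G([(\varepsilon,0),\omega^*]_U)+G([(0,\varepsilon),o]_U)\le\varepsilon+0<\nu(\varepsilon).$$

Next, if $\alpha$ is overruled and $\alpha\to\beta$, then $\beta$ is overruled. Indeed, give each $i\in U$ the pair $(1,w_i)$ at $(x,y)$, $(y,z)$ and $(x,z)$. Give the others the preference corresponding to the triangle $(\alpha,\alpha,\beta)$. Then $f(\mathbf R)(x,z)\ge T(1,1)=1$. By Lemma 3.6(2), the point $(1,0)$ is overruled, for every choice of the $w_i$.

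Finally, let $\mathbf R$ have pairs $(u_i,v_i)$ at $(x,y)$. We may assume that $u_i>v_i$ for all $i\in U$, since otherwise there is nothing to prove. Put $w_i=\max\{v_i,\rho(\varepsilon)\}$ for $i\in U$, and place a third alternative $z$ as follows.

- For $i\in U$, the pair at $(x,z)$ is $(u_i,v_i)$ and the pair at $(z,y)$ is $(1,w_i)$. This is transitive because $w_i\ge T(v_i,u_i)$.
- For $i\notin U$, the pairs at $(x,z)$ and $(y,z)$ are $(1,0)$.

The members of $U^c$ have the pair $(0,1)=(\rho(1),\rho(0))$ at $(z,y)$. Hence $f(\mathbf R)(z,y)=1$. By transitivity, $f(\mathbf R)(x,y)\ge f(\mathbf R)(x,z)$ and $f(\mathbf R)(y,x)\le f(\mathbf R)(z,x)$. Therefore
$$P_{f(\mathbf R)}(x,y)\ge P_{f(\mathbf R)}(x,z)\ge\inf_{i\in N}P_{R_i}(x,z)=\inf_{i\in U}\pi(u_i,v_i).\qquad∎$$

**Corollary 4.8.** *Under the hypotheses of Theorem 4.7, $f$ has a strong dictator if $N$ is finite. The same holds if $T$ is nilpotent and $N$ is countable.*

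*Proof.* It suffices to show that $\mathfrak U$ is principal, which is automatic for finite $N$. Let $T$ be nilpotent and $N=\{1,2,\dots\}$. If $\mathfrak U$ is not principal, every finite coalition is null.

Put $A_i=(0,1/i)$. Replace the first $l$ coordinates of $A^*$ by $o$. Lemma 4.4 and (4.2) then give $G(A^*)\le1/l$ for every $l$, so $G(A^*)=0$. Since $e=1$, the corresponding profile has $f(\mathbf R)(y,x)=1$. But all its individual pairs at $(x,y)$ lie in $V_1\subseteq\Delta$, which contradicts $(*)$. ∎

For uniformly Arrovian functions, the other individuals cannot even break the dictator's ties.

**Corollary 4.9.** *Let $(T,S)$ have type III, with $T$ nilpotent, and let $N$ be finite or countable. The only uniformly Arrovian functions are the projections $f(\mathbf R)=R_k$.*

*Proof.* The preceding results apply for every small $\varepsilon$, and $G$ does not depend on $\varepsilon$. So $G$ depends on exactly one coordinate $A_k=(p,q)$, and $G(p,q)\le p$.

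Letting $\varepsilon\downarrow0$ in Proposition 4.5 gives $G(p,\nu(p))\ge p$ for $0<p<b$. For these $p$, (4.2) gives $G(p,q)\ge G(p,\nu(p))\ge p$. If $p\ge b$, then $q=0$ and $1=G(1,0)\le G(p,0)+1-p$. Hence $G(p,q)=p$ on $K$. Since $e=1$, the maps $g$ and $\rho$ are mutually inverse, and $f(\mathbf R)=R_k$. ∎

### 4.2 Possibility

In a metric model we aggregate the $K$-metrics $d_i=g\circ R_i$ and then return to preferences by the following lemma.

**Lemma 4.10.** *Let $J\subseteq N$ be finite and non-empty, let $\mathbf R$ be a profile, and let $D$ be a $K$-metric. Call $x,y$ tied if $D(x,y)=D(y,x)=0$. Suppose that $d_i(x,y)=d_i(y,x)=0$ for all $i\in J$ whenever $x,y$ are tied. Then*
$$\widehat D(x,y)=\begin{cases}\min_{i\in J}R_i(x,y)&\text{if }x,y\text{ are tied},\\ \rho(D(x,y))&\text{otherwise}\end{cases}$$
*is a preference. Suppose moreover that the pairs of all members of $J$ at $(x,y)$ lie in $\Delta$, and that*
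$$D(x,y)\le d_j(x,y)\ \text{ and }\ D(y,x)\ge d_j(y,x)\quad\text{for some }j\in J. \tag{4.5}$$
*Then the pair of $\widehat D$ at $(x,y)$ dominates the pair of some member of $J$.*

*Proof.* Reflexivity is clear. On tied alternatives $\widehat D\ge e>m$, so connectedness follows from Lemma 3.2.

For transitivity, note that $\widehat D\le\rho\circ D$. So Lemma 3.2 settles the case in which $x,z$ are not tied. Suppose that they are tied. If $D(x,y)=D(y,z)=0$, all three alternatives are tied, and a minimum of $T$-transitive relations is $T$-transitive. Otherwise one of $\widehat D(x,y),\widehat D(y,z)$ is less than $e\le\widehat D(x,z)$.

For the last claim, if $x,y$ are tied, choose a member of $J$ who minimizes $R_i(x,y)$. If they are not tied, then
$$D(x,y)\le d_j(x,y)\le d_j(y,x)\le D(y,x),$$
so $D(y,x)>0$. Hence $\widehat D(y,x)\le g^{-1}(d_j(y,x))\le R_j(y,x)$ and $\widehat D(x,y)\ge\rho(d_j(x,y))\ge R_j(x,y)$. ∎

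Our first function is a median of the smallest distance, the largest distance and a cap. Medians of this kind with a constant cap go back to Fung and Fu [7]. Here the cap depends on the distances in the opposite direction.

**Proposition 4.11.** *In a model of type I, every finite society has an anonymous, uniformly Arrovian function.*

*Proof.* Let $\psi(q)=\nu(\min\{q,a\})$. This function is non-increasing and at least $a$. It is 1-Lipschitz because $\sigma$ is non-decreasing. With $L=\min_id_i$ and $M=\max_id_i$, define
$$D(x,y)=\max\big\{L(x,y),\ \min\{M(x,y),\ \psi(M(y,x))\}\big\}.$$
Then $\min\{M,a\}\le D\le M$. In particular, $D=M$ wherever $D<a$, and $D$ and $M$ have the same zeros.

*Triangle inequality.* If $D(x,y)$ and $D(y,z)$ are both at least $a$, their sum is at least $1$. Suppose that $\eta=D(y,z)<a$, so that $\eta=M(y,z)$. Then
$$L(x,z)\le L(x,y)+\eta,\qquad M(x,z)\le M(x,y)+\eta,\qquad M(y,x)\le M(z,x)+\eta .$$
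The last inequality gives $\psi(M(z,x))\le\psi(M(y,x))+\eta$. Hence $D(x,z)\le D(x,y)+\eta$. The case $\eta=D(x,y)<a$ is symmetric, using $M(z,y)\le M(z,x)+\eta$.

*Values in $K$.* If $D(y,x)=L(y,x)$, the pair of $D$ is coordinatewise at most the pair of an individual who attains $M(x,y)$. So it lies in $K$. The case $D(x,y)=L(x,y)$ is symmetric. In the remaining case, let $p=M(x,y)$ and $q=M(y,x)$, and assume by symmetry that $p\le q$. The pair of $D$ is $(\min\{p,\psi(q)\},\min\{q,\psi(p)\})$. It is at most $(p,\nu(p))$ if $p\le a$, and it equals $(a,a)$ if $p>a$.

*Condition (4.5).* Suppose that all the individual pairs at $(x,y)$ lie in $\Delta$. Then $d_i(x,y)\le d_i(y,x)$ for all $i$, so $p=M(x,y)\le a$ by (3.1). If $p=0$, choose $j$ attaining $L(y,x)$. If $p>0$, choose $j$ with $d_j(x,y)=p$. Then $D(x,y)\le p$ and
$$d_j(y,x)\le\min\{M(y,x),\nu(p)\}\le D(y,x).$$

The function $f(\mathbf R)=\widehat D$, with $J=N$, is anonymous and satisfies IIA. By Lemmas 4.10 and 2.4, it is uniformly Arrovian. ∎

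In the next two constructions, individual $2$ is heard only when the opinion of individual $1$ is weak.

**Proposition 4.12.** *In a metric model, every society has a non-dictatorial $\pi_D$-Arrovian function. If $\sigma$ is constant, every society has a non-dictatorial, uniformly Arrovian function.*

*Proof.* Let $J=\{1,2\}$. For $0<\gamma\le1$, put
$$D(x,y)=\max\big\{d_1(x,y),\ \min\{d_2(x,y),\ \gamma-d_1(y,x)\}\big\}.$$
Two alternatives are tied exactly when $d_1$ and $d_2$ vanish on them in both directions.

To prove the triangle inequality, let $\Sigma=D(x,y)+D(y,z)$. Since $D\ge d_1$, we have $d_1(x,z)\le\Sigma$. If $D(x,y)\ge\gamma-d_1(y,x)$, then
$$\gamma-d_1(z,x)\le\gamma-d_1(y,x)+d_1(y,z)\le\Sigma .$$
If $D(y,z)\ge\gamma-d_1(z,y)$, the same bound follows from $d_1(z,y)\le d_1(z,x)+d_1(x,y)$. Otherwise $D\ge d_2$ at $(x,y)$ and at $(y,z)$, so $d_2(x,z)\le\Sigma$. In every case $D(x,z)\le\Sigma$.

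Let $(p_i,q_i)$ and $(p,q)$ be the pairs of $d_i$ and $D$ at $(x,y)$. If $p_1+q_1\ge\gamma$, then $(p,q)=(p_1,q_1)\in K$. Otherwise
$$p\le\gamma-q_1,\qquad q\le\gamma-p_1. \tag{4.6}$$

*Dutta's rule.* Take $\gamma=a$. Then (4.6) gives $(p,q)\in K$, so $\widehat D$ is a preference. Suppose that the pairs of $R_1$ and $R_2$ lie in $\Delta$. We need
$$\widehat D(x,y)\ge\min_{i\in J}R_i(x,y)\quad\text{and}\quad \widehat D(x,y)>\widehat D(y,x).$$
Both are clear for tied alternatives. Otherwise the first follows from $p\le\max\{p_1,p_2\}$, and the second amounts to $p<q$. Each $i\in J$ has $p_i<q_i$ or $p_i=q_i=0$, so there are three cases.

- If $p_2=q_2=0$, then $(p,q)=(p_1,q_1)$.
- If $p_1=q_1=0$, then $p=p_2<\min\{q_2,a\}=q$ by (3.1).
- Otherwise, each of the three terms defining $p$ is smaller than the corresponding term of $q$.

*Constant $\sigma$.* Here $\nu(t)=b-t$, and we take $\gamma=b$. Under (4.6), if $p=p_1$ or $q=q_1$, then $p+q\le b$. If neither holds, then $(p,q)\le(p_2,q_2)$. So $(p,q)\in K$. If $p=p_1$, condition (4.5) holds with $j=1$. Otherwise $p_1<p\le p_2$. Under unanimity, this gives $q_2\le b-p_2<\gamma-p_1$. Hence $q\ge q_2$, and (4.5) holds with $j=2$.

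In both cases $f(\mathbf R)=\widehat D$ satisfies IIA. Individual $1$ is a crisp dictator, so nobody else is a dictator. The pairs $(p_1,q_1)=(0,\gamma/3)$ and $(p_2,q_2)=(1,0)$ give $(p,q)=(2\gamma/3,\gamma/3)$. So individual $1$ is not a dictator either. ∎

**Proposition 4.13.** *In a layered model, every society has a non-dictatorial, uniformly Arrovian function.*

*Proof.* If $T$ has zero divisors, let $F=[e,1]$. Otherwise put $e=0$ and $F=(0,1]$. In both cases $e<1$, the set $F$ is closed under $T$, and every connected pair has a coordinate in $F$. Moreover, $T(v,w)=v$ for $v\notin F$ and $w\in F$.

Hence $x\succsim_iy\iff R_i(x,y)\in F$ defines a total preorder. Let $\succsim$ be $\succsim_1$ with its ties broken by $\succsim_2$. Define $R=f(\mathbf R)$ by
$$R(x,y)=\begin{cases}1&\text{if }x\succ y,\\ e&\text{if }x\sim_1y\text{ and }y\succ_2x,\\ R_1(x,y)&\text{otherwise.}\end{cases}$$
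This relation is reflexive and connected, and $R(x,y)\le e$ whenever $y\succ x$. We check transitivity in three cases.

- If $x\succ z$, then $R(x,z)=1$.
- If $z\succ_1x$, at least one of $R_1(x,y),R_1(y,z)$ lies outside $F$, and $R$ agrees with $R_1$ at such entries. The identity $T(v,w)=v$ gives
$$T(R(x,y),R(y,z))\le T(R_1(x,y),R_1(y,z))\le R_1(x,z)=R(x,z).$$
- Otherwise $x\sim_1z$ and $z\succsim x$, so $R(x,z)\ge e$. This suffices if $y\succ x$ or $z\succ y$. If neither holds, then $x\sim y\sim z$, and $R=R_1$ on these alternatives.

IIA is clear. If the pairs of $R_1$ and $R_2$ at $(x,y)$ lie in $\Delta$, then $x\succsim_1y$ and $x\succsim_2y$, and the social pair dominates the pair of $R_1$. So $f$ is uniformly Arrovian by Lemma 2.4.

Individual $1$ is a crisp dictator, so nobody else is a dictator. If individual $1$ has the pair $(1,v)$ with $e<v<1$, and individual $2$ has $(0,1)$, the social pair is $(e,1)$. So individual $1$ is not a dictator either. ∎

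*Remark.* This construction also works for complete preferences when $T$ has no zero divisors. It shows that Proposition 4.2 and Corollary 4.11 of [11], stated there for every t-norm, fail for the minimum and the product. The only result of [11] that we use is the elementary extension lemma.

### 4.3 Finite societies

It remains to separate types I and II. The next proposition is a variant of the impossibility half of [4].

**Proposition 4.14.** *Let $(T,S)$ have type II and let $N$ be finite. Suppose that $\pi(u,v)=1$ only if $v=0$. Then every $\pi$-Arrovian function has a crisp dictator.*

*Proof.* The only connected pairs with $T(u,v)=0$ are $(1,0)$ and $(0,1)$. In a layered model this follows from the properties of $F$ listed above. In a metric model it follows from $g(u)+g(v)\ge1$ and $\sigma<1$.

Let $\varphi_{xy}(C)$ be the value $f(\mathbf R)(x,y)$ when the pairs at $(x,y)$ are $(1,0)$ on $C$ and $(0,1)$ on $C^c$. The hypothesis on $\pi$ and connectedness give $\varphi_{xy}(\emptyset)=0$ and $\varphi_{xy}(N)=1$. Placing $z$ immediately below $y$ in every ranking gives $\varphi_{xz}\ge\varphi_{xy}$. Placing it immediately above $x$ gives $\varphi_{zy}\ge\varphi_{xy}$. So $\varphi=\varphi_{xy}$ does not depend on $(x,y)$.

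Let $C$ rank the alternatives as $z,x,y$, and let $C^c$ rank them as $y,z,x$. Then $T(\varphi(C),\varphi(C^c))\le\varphi(\emptyset)=0$. The pair $(\varphi(C),\varphi(C^c))$ is connected, so it is $(1,0)$ or $(0,1)$. Thus $f$ maps profiles of linear orders to linear orders, independently and unanimously. By Arrow's theorem [1], it has a dictator $k$ on those profiles.

Now let $\mathbf R$ be any profile in which $k$ has the pair $(1,0)$ at $(x,y)$. Place $z$ crisply between $x$ and $y$ for $k$, and crisply above both for everyone else. By IIA, the social pairs at $(x,z)$ and $(z,y)$ are $(1,0)$. Transitivity gives $f(\mathbf R)(x,y)=1$ and $f(\mathbf R)(y,x)\le f(\mathbf R)(y,z)=0$. ∎

We can now state the classification.

**Theorem 4.15.** *Let $T$ be a continuous t-norm and $S$ a continuous t-conorm with 1-divisors. Let $|X|\ge3$ and $2\le|N|<\infty$. The following are equivalent:*

1. *for every strict preference rule $\pi$, there is a non-dictatorial $\pi$-Arrovian function;*
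2. *there is a non-dictatorial, uniformly Arrovian function;*
3. *$(T,S)$ has type I or II.*

*With "anonymous" in place of "non-dictatorial", each of (1) and (2) holds if and only if $(T,S)$ has type I.*

*If $(T,S)$ has type III, there is a rule $\pi$, depending only on $(T,S)$, for which every $\pi$-Arrovian function has a strong dictator. In the same model there is a non-dictatorial $\pi_D$-Arrovian function.*

*Proof.* Propositions 4.11–4.13 give (3)⇒(2), and (2)⇒(1) is trivial. The statement about type III follows from Lemma 4.2, Corollary 4.8 and Proposition 4.12. It gives (1)⇒(3).

For anonymity, Proposition 4.11 covers type I. Corollary 4.8 excludes type III. Proposition 4.14, with $\pi(u,v)=\max\{u-v,0\}$, excludes type II. ∎

## 5 Conclusions

Completeness is not necessary for an Arrovian theorem under the strong Pareto condition. In models of type III, with an adapted strict preference, Theorem 4.7 gives the ultrafilter conclusion sought in [11]. Proposition 4.3 also bears on the question about neutrality raised there: for adapted rules, the social distances are automatically neutral, and even Lipschitz.

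Theorem 4.15 marks the limit of any classification in terms of $(T,S)$ alone, for continuous non-complete models, finite societies and the strong Pareto condition. Types I and II admit non-dictatorial aggregation whatever the strict preference. In type III the answer changes with the strict preference. When $T$ and $S$ are nilpotent, an arbitrarily small perturbation of Dutta's rule is enough to change it.

## 6 Future Research

The rules that force a dictator are chosen according to the model. We have not determined, for a given model of type III, all the rules with this property. In particular, we do not know whether $\max\{u-v,0\}$ is ever one of them.

Our proofs also rely on the continuity of $T$ and $S$. Discontinuous operations, such as the nilpotent minimum or the drastic t-conorm, remain to be studied in this setting.

## References

[1] K. J. Arrow. *Social Choice and Individual Values*, 2nd ed. Wiley, 1963.

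[2] A. Banerjee. Fuzzy preferences and Arrow-type problems in social choice. *Social Choice and Welfare* 11 (1994), 121–130.

[3] M. J. Campión, E. Induráin and A. Raventós-Pujol. Decomposition of fuzzy relations: an application to fuzzy preferences. arXiv:2306.01165, 2023.

[4] C. Duddy, J. Perote-Peña and A. Piggins. Arrow's theorem and max-star transitivity. *Social Choice and Welfare* 36 (2011), 25–34.

[5] B. Dutta. Fuzzy preferences and social choice. *Mathematical Social Sciences* 13 (1987), 215–229.

[6] P. C. Fishburn. Arrow's impossibility theorem: concise proof and infinite voters. *Journal of Economic Theory* 2 (1970), 103–106.

[7] L. W. Fung and K. S. Fu. An axiomatic approach to rational decision making in a fuzzy environment. In *Fuzzy Sets and Their Applications to Cognitive and Decision Processes*, Academic Press, 1975, 227–256.

[8] M. B. Gibilisco, A. M. Gowen, K. E. Albert, J. N. Mordeson, M. J. Wierman and T. D. Clark. *Fuzzy Social Choice Theory*. Springer, 2014.

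[9] A. P. Kirman and D. Sondermann. Arrow's theorem, many agents, and invisible dictators. *Journal of Economic Theory* 5 (1972), 267–277.

[10] E. P. Klement, R. Mesiar and E. Pap. *Triangular Norms*. Kluwer, 2000.

[11] A. Raventós-Pujol. Fuzzy Arrovian theorems when preferences are complete. arXiv:2111.03010, 2021.

[12] G. Richardson. The structure of fuzzy preferences: social choice implications. *Social Choice and Welfare* 15 (1998), 359–369.

[13] L. Valverde. On the structure of F-indistinguishability operators. *Fuzzy Sets and Systems* 17 (1985), 313–328.
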